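# Integral Multiplier Dynamics in Nonconvex Optimization: Subharmonicity in Place of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Arrow–Hurwicz dynamics can converge globally without convexity and without a penalty term. For affine equality constraints and an objective with bounded Hessian, it suffices that the Laplacian of the objective over the directions normal to the constraints be uniformly positive. Each dual gain switches periodically between two values with ratio arbitrarily close to one, and a single schedule serves all objectives with given curvature bounds. The condition and the resulting rate are optimal in a minimax sense. For separable problems, a fixed scaling of the agents makes the condition automatic at every nondegenerate local minimizer, provided no combination of the constraints involves one agent alone. We also characterize exactly the Karush–Kuhn–Tucker points of inequality-constrained problems that a constant integral-gain matrix can stabilize.

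## I. Introduction

The primal–dual dynamics of Arrow, Hurwicz, and Uzawa [1] descend the Lagrangian in the primal variables while the multipliers integrate the constraint errors. In the control interpretation of [2], this is pure integral feedback. Its global theory rests on convexity. For nonconvex problems, the standard remedy is to convexify the Lagrangian in all directions normal to the constraints by a penalty, that is, by proportional feedback.

We consider $\min_{x\in\mathbb R^n}f(x)$ subject to $Cx=d$, with $f\in C^2$, and the unpenalized dynamics

$$\dot x=-\nabla f(x)-C^\top\mu,\qquad \dot\mu=K(t)(Cx-d).\tag{1}$$

Let $m=\operatorname{rank}C$, and let the columns of $N$ be an orthonormal basis of the row space of $C$. The central quantity is the *normal Laplacian*

$$\Delta_Nf(x):=\operatorname{tr}\bigl(N^\top\nabla^2f(x)N\bigr).\tag{2}$$

Our starting point is the analysis by Liu and Hu [3] of proportional–integral feedback of the Fischer–Burmeister residual (FB-PI). For one active constraint, they show that integral action stabilizes a nondegenerate local minimizer exactly when the normal curvature is positive, even if the Hessian is indefinite. They leave open finite-gain stability with several active constraints and global convergence for nonconvex objectives. We show that the normal Laplacian governs both questions. There are three main results.

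1) A regular Karush–Kuhn–Tucker (KKT) pair can be stabilized by a constant integral-gain matrix if and only if (iff) the tangent Hessian is positive definite and the normal Hessian has positive trace. Half the mean normal curvature bounds the decay rate at every finite gain.

2) Suppose $\nabla^2f$ is bounded, $\Delta_Nf$ is uniformly positive, and the optimal value is finite. Then a periodic diagonal gain drives the KKT residual of (1) to zero from every initial state. The gain depends on $f$ only through the two curvature bounds. The objective may be concave in $m-1$ of the $m$ normal directions, these directions may vary with $x$, and the duality gap may be infinite. Convergence is exponential, at any rate below the minimax optimum, if $f$ is strongly convex on the feasible set.

3) For $f=\sum_if_i(x_i)$, the agents can be given fixed metrics, depending only on $C$, in which the normal Laplacian equals a tangent Laplacian. Second-order sufficiency then implies the curvature condition. Pure price adjustment therefore reaches every nondegenerate local minimizer, with no convexity assumption on the $f_i$. This is possible iff no combination of the constraints involves one agent alone.

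Results 2) and 3) use a connectivity property of $C$ that can always be arranged by appending one redundant constraint.

### A. Related Work

*1. Multiplier Dynamics Without Convexity.* Global exponential stability of (1) under strong convexity is proved in [4]. Convexification goes back to Arrow and Solow [1, Ch. 11], and its conflict with decentralization motivates [5], [6]. Global guarantees for nonconvex objectives [7], [8] use a penalty on all constraints. Local results for proportional–integral laws appear in [2], [9], and [10] gives nonconvex problems on which constant integral feedback diverges. The closest work is [3]. Besides the single-constraint result, it gives a local criterion for large constant diagonal gains, which requires positive curvature along every oscillation mode. We know of no earlier global convergence theorem for (1) under a trace condition.

*2. Stabilization by Mixing.* A linear system with negative trace can be stabilized by vibration [11], noise [12], or rotation [13]. Rotation is also used to equalize decay rates in [14], and our constant-gain construction uses the equal-diagonal argument of [13], [14]. Here the system is nonlinear and rotations are not available as inputs. They must be produced by positive dual gains, although periodic modulation of primal–dual dynamics can cause parametric resonance [15]. We use the recurrence argument for controllability on Lie groups [16], which was applied to coupled oscillators in [17]. Expressing averaged dissipation through the divergence theorem is familiar from Hamiltonian averaging [18, Ch. 8]. Our scaling of the agents adapts the log-determinant method of [19], [20].

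## II. Normal Coordinates and Basic Properties

This section writes (1) as a gradient flow coupled to an oscillator. It also shows that proportional gains and primal metrics fit the same form.

### A. Tangent and Normal Variables

Assume that $Cx=d$ is solvable and that $C$ has nonzero rows $a_1^\top,\dots,a_q^\top$. Redundant rows are allowed. Fix a feasible point $\bar x$ and an orthonormal basis $U$ of $\ker C$. Write

$$x=\bar x+Uu+Nv,\qquad p:=N^\top C^\top\mu .$$

Regarding $f$ as a function of $(u,v)$, system (1) becomes

$$\dot u=-\nabla_uf,\qquad \dot v=-\nabla_vf-p,\qquad \dot p=Q(t)v,\tag{3}$$

where $Q(t):=N^\top C^\top K(t)CN$. The reduced objective is $\varphi(u):=f(u,0)$. If $\ker C=\{0\}$, tangent quantities are omitted and the least eigenvalue of an empty matrix is $+\infty$. We measure accuracy by

$$R^2:=\|\nabla f(x)+C^\top\mu\|^2+\|Cx-d\|^2 .$$

For $L,\delta>0$, define the class

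$$\mathcal F(L,\delta):=\{f\in C^2(\mathbb R^n):\ \|\nabla^2f\|\le L,\ \ \Delta_Nf\ge m\delta\ \text{ on }\mathbb R^n\}.$$

We call $C$ *connected* if the graph on $\{1,\dots,q\}$ that joins $i$ and $j$ when $a_i^\top a_j\ne0$ is connected. This holds generically. If it fails, choose one constraint from each component and append their sum. The new matrix is connected, and the feasible set and $\Delta_N$ are unchanged.

### B. Proportional Gains and Primal Metrics

Consider the law $\dot\mu=K_pC\dot x+K(t)(Cx-d)$ with constant $K_p\succeq0$. In the integral coordinate $\mu-K_p(Cx-d)$, it is (1) for the objective

$$f(x)+\tfrac12(Cx-d)^\top K_p(Cx-d),\tag{4}$$

and the residual $R$ is the same in both descriptions.

For a constant primal metric $P=\Gamma\Gamma^\top\succ0$, consider

$$\dot x=-P\bigl(\nabla f(x)+C^\top\mu\bigr),\qquad\dot\mu=K(t)(Cx-d).\tag{5}$$

The substitution $x=\Gamma\tilde x$ turns (5) into (1) for $f\circ\Gamma$ and $C\Gamma$. The normal Laplacian of the transformed problem is

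$$\operatorname{tr}\bigl(W_P\nabla^2f\bigr),\qquad W_P:=PC^\top(CPC^\top)^{+}CP.\tag{6}$$

The matrix $W_P$ depends on $C$ only through its row space.

## III. Local Stability and Constant Gain Matrices

This section treats nonlinear inequality constraints $g(x)\le0$, with $g\in C^2$, under the FB-PI dynamics of [3]. Take a strictly complementary KKT pair whose active Jacobian $J_A$ has full row rank $m\ge1$. Let $H$ be the Lagrangian Hessian and $K_{p,A}\succeq0$ the active proportional gain, which may be zero. Put $H_e:=H+J_A^\top K_{p,A}J_A$.

By [3, Sec. III-A], the linearization is block triangular. It has a stable block for the inactive constraints and the active block

$$M(K):=\begin{bmatrix}-H_e&-J_A^\top\\KJ_A&0\end{bmatrix},$$

where $K$ is the active integral gain. The derivation is unchanged when $K$ is any symmetric positive definite matrix, which we now allow. Define $U$ and $N$ from $J_A$, and set

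$$T:=U^\top HU,\qquad E:=N^\top H_eN,\qquad \gamma(K):=-\max\operatorname{Re}\operatorname{spec}M(K).$$

**Theorem 1 (Trace law).** *Some constant $K\succ0$ makes the KKT pair locally exponentially stable iff $T\succ0$ and $\operatorname{tr}E>0$. If $T\succ0$, the following statements hold.*

*1) Every $K\succ0$ satisfies $\gamma(K)\le\operatorname{tr}E/(2m)$.*

*2) For $0\le r<\lambda_{\min}(T)$, some $K\succ0$ satisfies $\gamma(K)>r$ iff $\operatorname{tr}E>2mr$.*

The trace of $M(K)$ alone gives only the weaker necessary condition $\operatorname{tr}T+\operatorname{tr}E>0$. The proof shows that, at every gain, $n-m$ real eigenvalues use up at least the whole tangent trace. The other $2m$ eigenvalues share what remains, and a suitable large gain divides it equally among them; see Appendix A.

For $m=1$, the theorem recovers the existence condition and the rate ceiling of [3]. For $m\ge2$, the ceiling applies in particular to all the diagonal gains considered there.

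A constant stabilizing gain must be adapted to the objective. Indeed, let $m\ge2$, fix a constant $K\succ0$ in (3), and let $e$ be a unit eigenvector of $Q$ with eigenvalue $\lambda$. The function

$$f=\tfrac L2\bigl(\|u\|^2+\|v\|^2\bigr)-\tfrac{3L}4(e^\top v)^2\tag{7}$$

belongs to $\mathcal F(L,L/4)$. Yet $s=e^\top v$ satisfies $\ddot s-\frac L2\dot s+\lambda s=0$, which is unstable. A gain that serves the whole class must therefore vary in time.

## IV. Gain Switching and Global Convergence

We return to (1) and assume throughout this section that $C$ is connected. Fix any modulation depth $\sigma>0$. A *schedule* is a periodic, piecewise constant function $k:\mathbb R\to\{1,1+\sigma\}^q$. We use the gains

$$K(t)=\omega^2\operatorname{diag}k(\omega t),\qquad\omega\ge1.\tag{8}$$

Each multiplier thus needs only its own constraint value and a clock.

### A. Mixing of the Normal Oscillations

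Let $r_j:=N^\top a_j$, and define

$$Q_k:=\sum_{j=1}^qk_jr_jr_j^\top\succ0,\qquad A_k:=\begin{bmatrix}0&-I\\Q_k&0\end{bmatrix},\qquad \iota:=\begin{bmatrix}I\\0\end{bmatrix}.$$

For large $\omega$, the pair $(v,p/\omega)$ follows approximately the fundamental matrix given by

$$\Phi'(s)=A_{k(s)}\Phi(s),\qquad\Phi(0)=I,\qquad s=\omega t.$$

In a frame $\Psi$, a force $h(v)$ acting on $v$ takes the form

$$F^h_\Psi(\zeta):=\Psi^{-1}\iota\,h(\iota^\top\Psi\zeta),\qquad\zeta\in\mathbb R^{2m}.$$

**Proposition 2 (Mixing schedule).** *Let $L>0$ and $0<\gamma_0<\delta/2$. There is a schedule of some period $\Theta$, with $\Phi(\Theta)=I$, such that*

$$\frac1\Theta\int_0^\Theta\zeta^\top F^h_{\Phi(s)}(\zeta)\,ds\ \ge\ \gamma_0\|\zeta\|^2\tag{9}$$

*for every $\zeta\in\mathbb R^{2m}$ and every $C^1$ map $h:\mathbb R^m\to\mathbb R^m$ with $h(0)=0$, $\|Dh\|\le L$, and $\operatorname{div}h\ge m\delta$.*

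Connectivity implies that switching can steer $\Phi$ to any symplectic matrix. We use this to spread every orbit almost uniformly over spheres in the moving frame. The averaged damping is then a flux, which the divergence theorem bounds from below. Closing the path exactly at $\Phi(\Theta)=I$ excludes parametric resonance. The proof is in Appendix B.

### B. Convergence From Arbitrary Initial States

When the problem has a unique minimizer $x^\star$, write

$$\mathcal E:=\|x-x^\star\|+\|C^\top\mu+\nabla f(x^\star)\|.$$

**Theorem 3 (Global convergence under normal subharmonicity).** *Let $L,\delta,\tau>0$ and $0<\gamma<\min\{\tau,\delta/2\}$. There are a schedule $k$ and a number $\omega_0$ with the following property. For each $\omega\ge\omega_0$, there is a constant $c_\omega$ such that, for every $f\in\mathcal F(L,\delta)$, every solution of (1) with gain (8) satisfies the statements below.*

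*1) Nonconvex case. If $f$ is bounded below on the feasible set, then $R(t)\to0$ and*

$$\int_0^\infty R(t)^2\,dt\le c_\omega\bigl(\varphi(u(0))-\inf\varphi+R(0)^2\bigr).$$

*2) Exponential convergence. If $\varphi$ is $\tau$-strongly convex, then*

$$\mathcal E(t)\le c_\omega e^{-\gamma t}\mathcal E(0),$$

*and $\mu(t)$ converges to a KKT multiplier.*

*3) Discrete implementation. Both statements hold for the explicit Euler iteration of (1), with the integral replaced by the corresponding sum. The step may be any sufficiently small $\alpha$ that divides the period $\Theta/\omega$. The step bound does not depend on $f$ or on the initial state.*

In particular, the unpenalized Arrow–Hurwicz iteration reaches $R\le\varepsilon$ in $O(\varepsilon^{-2})$ gradient evaluations on this nonconvex class.

The proof samples the trajectory once per period. By Proposition 2, the normal oscillation contracts at every amplitude. The tangent motion excites it only through a term that is smaller by a factor of order $1/\omega$. Hence the reduced objective, plus a multiple of the oscillation energy, decreases from one period to the next. Details are given in Appendix C.

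The theorem also applies to the quadratic objective with Hessian $H_e$ in Section III. If $J_A$ is connected, the linearization theorem for periodic systems then shows that every KKT pair stabilizable in Theorem 1 is also stabilized by FB-PI with *diagonal* periodic integral gains.

### C. Optimality of the Condition and the Rate

Let $\mathcal H$ be a nonempty compact set of symmetric matrices, representing what is known about $\nabla^2f$. Assume that deleting the tangent–normal block of a member of $\mathcal H$ gives another member. Define

$$\gamma^\star:=\min_{H\in\mathcal H}\ \min\Bigl\{\lambda_{\min}(U^\top HU),\ \frac{\operatorname{tr}(N^\top HN)}{2m}\Bigr\}.$$

We say that a gain *achieves the rate $\gamma>0$ on $\mathcal H$* if (3) has a globally exponentially stable equilibrium with rate $\gamma$ for every $f$ whose Hessian takes values in $\mathcal H$.

**Theorem 4 (Minimax rate).** *Some locally integrable matrix gain $K(t)$ achieves a positive rate on $\mathcal H$ iff $\gamma^\star>0$. In that case, gains of the form (8) achieve every rate below $\gamma^\star$, and no gain achieves a rate above $\gamma^\star$.*

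Achievability follows from Theorem 3. The converse follows from Liouville's formula, since the gain does not affect the rate at which the $(v,p)$ subsystem contracts volume; see Appendix C.4. Thus full matrices, unbounded gains, and gains of either sign cannot improve on the two-valued diagonal gains (8).

### D. Attraction of Local Minimizers

For feasible initial points, the curvature condition is needed only at the limit. Call a KKT point $x^\star$ a *nondegenerate local minimizer* if $U^\top\nabla^2f(x^\star)U\succ0$. Its *basin* is the set of feasible points attracted to it by the projected gradient flow $\dot u=-\nabla\varphi(u)$.

**Theorem 5 (Recovery of the gradient-flow basin).** *Let $f\in C^2(\mathbb R^n)$, and let $x^\star$ be a nondegenerate local minimizer with $\Delta_Nf(x^\star)>0$. There is a schedule with the following property. Let $\mathcal B$ be any compact set of initial pairs $(x(0),\mu(0))$ with $x(0)$ in the basin of $x^\star$. For all sufficiently large $\omega$, the equilibrium of (3) at $x^\star$ is locally exponentially stable, and every trajectory starting in $\mathcal B$ converges exponentially to a KKT pair with primal component $x^\star$.*

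Over any finite time, the constraint violation stays $O(1/\omega)$, even where the normal Laplacian is negative. The trajectory therefore follows the projected gradient flow until it enters a region where Theorem 3 applies; see Appendix C.5. If $\varphi$ is a coercive Morse function, the stable manifold theorem shows that these basins cover almost all of the feasible set.

## V. Problem Structure and the Curvature Condition

This section identifies problems in which the curvature condition follows from second-order optimality or can be enforced through a single channel.

### A. Separable Objectives

Partition $x=(x_1,\dots,x_b)$ among $b$ agents and write $C=[C_1\ \cdots\ C_b]$. For a separable objective $f=\sum_if_i(x_i)$ and a block-diagonal $P$, system (5) with gain (8) is the price mechanism

$$\dot x_i=-P_i\bigl(\nabla f_i(x_i)+C_i^\top\mu\bigr),\qquad\dot\mu_j=\omega^2k_j(\omega t)\,(a_j^\top x-d_j).\tag{10}$$

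Each agent responds only to its own cost and the prices. A *private constraint* is a nonzero vector in the row space of $C$ that is supported in one block.

**Theorem 6 (Price adjustment without convexity).** *Suppose there is no private constraint. Then there are a block-diagonal $P\succ0$ and an orthogonal projector $Z$ onto a nonzero subspace of $\ker C$, depending only on $C$ and the partition, such that*

$$\operatorname{tr}(W_P\nabla^2f)=\operatorname{tr}(Z\nabla^2f)\quad\text{for every separable }f\in C^2.\tag{11}$$

*Append one redundant constraint if $CP^{1/2}$ is not connected. Then (10) has the following properties.*

*1) The conclusion of Theorem 5 holds at every nondegenerate local minimizer of every separable $f\in C^2$. The basin is that of the projected gradient flow in the metric $P$.*

*2) For all $L,\tau>0$, one gain (8) gives global exponential convergence for every separable $f$ with $\|\nabla^2f\|\le L$ and $U^\top\nabla^2f\,U\succeq\tau I$ on $\mathbb R^n$.*

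*Conversely, suppose there is a private constraint. For every $P\succ0$, there is then a separable quadratic objective, strongly convex along $\ker C$, whose KKT equilibrium is not attractive under (5) for any locally integrable gain.*

A separable Hessian is block diagonal, so (11) only requires $W_P$ and $Z$ to have the same diagonal blocks. These equations are the stationarity conditions of the coercive function

$$\log\det(CPC^\top)+\operatorname{tr}(ZP^{-1});$$

see Appendix D.1.

For two standard problems with $b\ge2$, the metric $P=I$ already suffices. Under consensus constraints $x_1=\dots=x_b$, the normal Laplacian is $b-1$ times the Laplacian along $\ker C$. Under the allocation constraint $\sum_ix_i=d$, the factor is $1/(b-1)$.

For example, minimize $-x_1^2/2+x_2^2$ subject to $x_1+x_2=1$. The dual function is identically $-\infty$, and at the optimum $(2,-1)$ the first agent *maximizes* its own Lagrangian. Nevertheless, $\Delta_Nf=1/2$, and price adjustment converges globally. Theorem 6 shows that the same mechanism works for any number of agents, variables, and coupling constraints.

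### B. General Objectives

**Corollary 7 (One channel or one direction suffices).** *Let $C$ be connected and $L>0$. Consider the objectives with $\|\nabla^2f\|\le L$ that are bounded below on the feasible set.*

*1) Fix a proportional gain $K_p\succeq0$. Some integral gain gives $R(t)\to0$ for all these objectives and all initial states iff*

$$\operatorname{tr}(C^\top K_pC)>mL.$$

*2) Fix a unit vector $e\in\ker C$ and $\tau>0$. There are a constant $P\succ0$ and a gain (8) such that (5) gives $R(t)\to0$, from all initial states, for each of these objectives that satisfies $e^\top\nabla^2f\,e\ge\tau$ on $\mathbb R^n$.*

The proof is in Appendix D.2. By part 1), only the total proportional gain matters. Penalizing a single constraint is enough, although the augmented Lagrangian may remain concave in $m-1$ normal directions. By part 2), one feasible direction of uniform convexity makes the penalty unnecessary.

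## VI. Conclusion

Integral multiplier feedback requires positive curvature only on average over the normal directions. This average decides local stabilizability by constant gain matrices. With periodic diagonal gains, it also gives global convergence and determines the minimax rate. For separable problems without private constraints, it is positive at every nondegenerate local minimizer after a fixed scaling.

The global results concern affine equality constraints, while our results for inequalities and nonlinear constraints are local. The schedules come from an existence argument, and the period and gain it produces can be very large when $m$ is large. Efficient schedules, and a global theory that allows changes of the active set, remain open.

## Appendix A. Proof of the Trace Law

The FB-PI vector field is $C^1$ near the reference pair. Local exponential stability is therefore equivalent to $\gamma(K)>0$.

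### A.1. Real Eigenvalues at Finite Gain

For real $\lambda\ne0$, a Schur complement gives

$$\det(\lambda I+M(K))=\lambda^m\det G(\lambda),\qquad G(\lambda):=\lambda I-H_e+\lambda^{-1}J_A^\top KJ_A .$$

The matrix $G(\lambda)$ is symmetric, and $U^\top G(\lambda)U=\lambda I-T$. Its eigenvalues $\theta_1(\lambda)\le\dots\le\theta_n(\lambda)$ are continuous in $\lambda$.

If $T$ has an eigenvalue $\tau<0$, then $\theta_n(\tau)\ge0$, whereas $\theta_n(\lambda)\to-\infty$ as $\lambda\to-\infty$. Thus $G$ is singular at some $\lambda<0$, and $M(K)$ has a positive eigenvalue. If $Tu=0$ with $u\ne0$, then $H_eUu=J_A^\top\xi$ for some $\xi$, and $(Uu,-\xi)\in\ker M(K)$. Stability therefore requires $T\succ0$.

Now let $\tau_1\ge\dots\ge\tau_{n-m}>0$ be the eigenvalues of $T$. The quadratic form of $G(\tau_j)$ is nonpositive on a $j$-dimensional subspace of $\ker J_A$, so $\theta_j(\tau_j)\le0$. Since $\theta_j(\lambda)\to\infty$ as $\lambda\to\infty$, there is $\lambda_j\ge\tau_j$ with $\theta_j(\lambda_j)=0$.

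If $l$ of the numbers $\lambda_j$ coincide, then $G$ has nullity at least $l$ there, and $\det G$ vanishes to order at least $l$. Hence $\lambda_1,\dots,\lambda_{n-m}$ are eigenvalues of $-M(K)$, counted with multiplicity. The other $2m$ eigenvalues have sum

$$\operatorname{tr}T+\operatorname{tr}E-\sum_j\lambda_j\le\operatorname{tr}E.$$

One of them has real part at most $\operatorname{tr}E/(2m)$. This proves part 1) and all the necessity statements.

### A.2. Attainment

There is an orthonormal basis in which every diagonal entry of $E$ equals $\operatorname{tr}E/m$. To construct it, choose a unit vector with this Rayleigh quotient and repeat on its orthogonal complement.

In that basis let $S:=\operatorname{diag}(1,\dots,m)$. Since $J_AN$ is invertible, some $K\succ0$ gives $Q=\omega^2S^2$. In the coordinates $(u,v,\omega^{-1}S^{-1}p)$, and with $B:=U^\top HN$, the matrix $M(K)$ becomes

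$$\omega\begin{bmatrix}0&0&0\\0&0&-S\\0&S&0\end{bmatrix}-\begin{bmatrix}T&B&0\\B^\top&E&0\\0&0&0\end{bmatrix}.$$

The matrix multiplying $\omega$ is skew-symmetric, with simple nonzero eigenvalues $\pm\mathrm i,\dots,\pm m\mathrm i$. The second matrix compresses to $\operatorname{tr}E/(2m)$ on each corresponding eigenvector, and to $T$ on the kernel. First-order perturbation of semisimple eigenvalues [21, Ch. II, §2.3], as in [3, Sec. III-D], gives

$$\gamma(K)\to\min\{\lambda_{\min}(T),\ \operatorname{tr}E/(2m)\}\qquad(\omega\to\infty).$$

This completes the proof of Theorem 1. ∎

## Appendix B. Construction of the Mixing Schedule

This appendix proves Proposition 2. Let $\mathrm{Sp}$ denote the group of real symplectic matrices of order $2m$, which is connected.

### B.1. The Generated Lie Algebra

For a symmetric matrix $S$, put

$$X(S):=\begin{bmatrix}0&S\\0&0\end{bmatrix},\qquad Y(S):=\begin{bmatrix}0&0\\S&0\end{bmatrix},\qquad D(S):=\begin{bmatrix}S&0\\0&-S\end{bmatrix}.$$

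Let $\mathfrak g$ be the Lie algebra generated by the $A_k$, and let $\mathcal J:=\{S:Y(S)\in\mathfrak g\}$. Changing one entry of $k$ shows that $r_jr_j^\top\in\mathcal J$. Consequently $X(I)=Y(Q_k)-A_k\in\mathfrak g$. The identities

$$[X(I),Y(S)]=D(S),\qquad[D(S),Y(S')]=-Y(SS'+S'S)$$

show that $\mathcal J$ is closed under the product $SS'+S'S$.

Let $S_{ij}:=r_ir_j^\top+r_jr_i^\top$. Its product with $r_lr_l^\top$ is

$$(r_l^\top r_i)S_{lj}+(r_l^\top r_j)S_{li}.$$

Note that $r_l^\top r_j=a_l^\top a_j$. Taking $i=j$ gives $S_{lj}\in\mathcal J$ for adjacent $l,j$. The same formula then shows that $S_{li}\in\mathcal J$ whenever $S_{ij}\in\mathcal J$ and $l$ is adjacent to $j$. By connectivity, every $S_{ij}$ lies in $\mathcal J$. The $r_j$ span $\mathbb R^m$, so $\mathcal J$ contains all symmetric matrices.

Finally, $[D(S),X(I)]=2X(S)$ and $[X(S),Y(S')]=\operatorname{diag}(SS',-S'S)$. Products of two symmetric matrices span all matrices. Hence $\mathfrak g$ is the Lie algebra of $\mathrm{Sp}$.

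### B.2. Exact Transfers in Bounded Time

Let $\mathcal S_t$ be the set of transition matrices generated by piecewise constant $k$ in time at most $t$, and let $\mathcal S:=\bigcup_t\mathcal S_t$. Krener's theorem [22] states that, for smooth vector fields of full Lie rank, the set reachable from a point within any positive time by piecewise constant switching has nonempty interior. Thus $\mathcal S_1$ contains a nonempty open subset $\mathcal O$ of $\mathrm{Sp}$.

Each group $e^{sA_k}$ preserves the positive definite form $v^\top Q_kv+\|w\|^2$ on pairs $(v,w)$. It is therefore bounded and returns arbitrarily close to $I$ at arbitrarily large times. It follows that $e^{-sA_k}\in\overline{\mathcal S}$ for $s\ge0$. The semigroup $\overline{\mathcal S}$ thus contains the group generated by $\mathcal S$. That group has nonempty interior, so it equals $\mathrm{Sp}$.

Given $\Psi\in\mathrm{Sp}$, density provides $\Psi'\in\mathcal S\cap\mathcal O^{-1}\Psi$. Then $\mathcal O\Psi'$ is a neighborhood of $\Psi$ contained in some $\mathcal S_t$. By a finite covering, every compact subset of $\mathrm{Sp}$ lies in some $\mathcal S_t$.

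Let $A$ be the matrix $A_k$ for $k=(1,\dots,1)$, and put $M_0:=\sup_{s\in\mathbb R}\|e^{sA}\|$. Fix $s_0$ such that $\mathcal S_{s_0}$ contains all symplectic matrices of norm at most $M_0$.

### B.3. Spherical Averages

For every invertible $\Psi$, cyclicity of the trace gives

$$\operatorname{div}F^h_\Psi(\zeta)=(\operatorname{div}h)(\iota^\top\Psi\zeta)\ge m\delta.$$

The orthogonal symplectic matrices form a compact group $\mathsf U\cong U(m)$, which acts transitively on each sphere centered at the origin of $\mathbb R^{2m}$. For $O\in\mathsf U$,

$$\zeta^\top F^h_{\Psi O}(\zeta)=(O\zeta)^\top F^h_\Psi(O\zeta).$$

A ball of radius $\|\zeta\|$ in $\mathbb R^{2m}$ has volume-to-area ratio $\|\zeta\|/(2m)$. Integrating against the Haar probability measure and applying the divergence theorem gives

$$\int_{\mathsf U}\zeta^\top F^h_{\Psi O}(\zeta)\,dO\ \ge\ \|\zeta\|\cdot m\delta\cdot\frac{\|\zeta\|}{2m}=\frac\delta2\|\zeta\|^2 .$$

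For $\Psi=e^{sA}$, the integrand is Lipschitz in $O$ with constant $2M_0^2L\|\zeta\|^2$. On a compact metric space, equally weighted finite samples approximate any probability measure uniformly over 1-Lipschitz functions. Fix $\gamma_1\in(\gamma_0,\delta/2)$. There are then $O_1,\dots,O_{n_0}\in\mathsf U$ such that

$$\frac1{n_0}\sum_{i=1}^{n_0}\zeta^\top F^h_{e^{sA}O_i}(\zeta)\ge\gamma_1\|\zeta\|^2\tag{B.1}$$

for all $s$, all $\zeta$, and all admissible $h$.

### B.4. Concatenation

First steer $\Phi$ from $I$ to $O_1$. For $i=1,\dots,n_0$, hold $k=(1,\dots,1)$ for a time $s_1$, and then steer from $e^{s_1A}O_i$ to $O_{i+1}$, where $O_{n_0+1}:=I$. Repeat this sequence periodically. By construction, $\Phi(\Theta)=I$.

Each of the $n_0+1$ transfers has a transition matrix of norm at most $M_0$, so it can be completed in time at most $s_0$. During the transfers,

$$\|\Phi^{\pm1}\|\le M_1:=M_0\exp\bigl(s_0\max_k\|A_k\|\bigr).$$

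The integrand in (9) is therefore at least $-M_1^2L\|\zeta\|^2$ there. Neither $s_0$ nor $M_1$ depends on $s_1$. By (B.1), for large $s_1$ the left side of (9) is at least

$$\frac{n_0s_1\gamma_1-(n_0+1)s_0M_1^2L}{n_0s_1+(n_0+1)s_0}\,\|\zeta\|^2 .$$

The quotient tends to $\gamma_1>\gamma_0$ as $s_1\to\infty$. This proves Proposition 2. ∎

## Appendix C. Global Convergence, Optimality, and Basins

This appendix proves Theorems 3–5. Choose $\gamma_0$ with $\gamma<\gamma_0<\min\{\tau,\delta/2\}$, take the schedule of Proposition 2, and set $\eta:=\Theta/\omega\le1$. The letter $c$ denotes constants that may depend on $C$, the parameters, and the schedule. They do not depend on $\omega$, $f$, or the state. Solutions exist for all time because (1) is globally Lipschitz.

### C.1. Estimates Over One Period

Define

$$h_u(v):=\nabla_vf(u,v)-\nabla_vf(u,0),\qquad w:=\frac{p+\nabla_vf(u,0)}\omega,\qquad\zeta:=\Phi(\omega t)^{-1}\begin{bmatrix}v\\w\end{bmatrix}.$$

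Each $h_u$ is admissible in Proposition 2, and $\|h_u(v)-h_{u'}(v)\|\le2L\|u-u'\|$. From (3),

$$\dot v=-\omega w-h_u(v),\qquad\dot w=\omega Q_{k(\omega t)}v+\omega^{-1}\nabla^2_{vu}f(u,0)\dot u .$$

Since $\Phi^{\pm1}$ is periodic and bounded, it follows that

$$\bigl\|\dot\zeta+F^{h_u}_{\Phi(\omega t)}(\zeta)\bigr\|\le c\eta\|\dot u\|,\qquad\|\dot u+\nabla\varphi(u)\|\le c\|\zeta\|.\tag{C.1}$$

The field $F^{h_u}_{\Phi(s)}(\zeta)$ has norm at most $c\|\zeta\|$ and is $c$-Lipschitz in $(u,\zeta)$, uniformly in $s$.

Put $g:=\|\nabla\varphi(u)\|$, $z:=\|\zeta\|$, and $\rho:=g+z$. The definitions and the injectivity of $CN$ give

$$c^{-1}\rho\le R\le c\,\omega\rho.\tag{C.2}$$

A subscript $\ell$ denotes the value at time $\ell\eta$. By (C.1), $\|\dot u\|+\|\dot\zeta\|\le c\rho$, and $\rho$ is Lipschitz in $(u,\zeta)$. On $[\ell\eta,(\ell+1)\eta]$, Gronwall's inequality therefore yields

$$\rho\le c\rho_\ell,\qquad\|u-u_\ell\|+\|\zeta-\zeta_\ell\|\le c\eta\rho_\ell.\tag{C.3}$$

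Let $\bar F_\ell:=\Theta^{-1}\int_0^\Theta F^{h_{u_\ell}}_{\Phi(s)}(\zeta_\ell)\,ds$. Integrating (C.1) and using (C.3) gives

$$\begin{aligned}\|\zeta_{\ell+1}-\zeta_\ell+\eta\bar F_\ell\|&\le c\eta^2\rho_\ell,\\ \|u_{\ell+1}-u_\ell+\eta\nabla\varphi(u_\ell)\|&\le c\eta z_\ell+c\eta^2\rho_\ell.\end{aligned}\tag{C.4}$$

By (9), $\zeta_\ell^\top\bar F_\ell\ge\gamma_0z_\ell^2$, and also $\|\bar F_\ell\|\le cz_\ell$. Hence $\|\zeta_\ell-\eta\bar F_\ell\|\le(1-\gamma_0\eta+c\eta^2)z_\ell$, which gives

$$z_{\ell+1}\le(1-\gamma_0\eta)z_\ell+c\eta^2\rho_\ell.\tag{C.5}$$

### C.2. Proof of Theorem 3, Parts 1) and 2)

Take $\eta$ sufficiently small. The descent lemma, (C.4), and Young's inequality give a constant $c_1$ such that

$$\varphi(u_{\ell+1})\le\varphi(u_\ell)-\tfrac\eta2g_\ell^2+c_1\eta z_\ell^2 .$$

Square (C.5) and use convexity of the square, with weights $1-\gamma_0\eta$ and $\gamma_0\eta$. This gives

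$$z_{\ell+1}^2\le(1-\gamma_0\eta)z_\ell^2+c\eta^3\rho_\ell^2 .$$

For $V_\ell:=\varphi(u_\ell)+(c_1+1)z_\ell^2/\gamma_0$, we obtain

$$V_{\ell+1}-V_\ell\le-\tfrac\eta2g_\ell^2-\eta z_\ell^2+c\eta^3\rho_\ell^2\le-\tfrac\eta4(g_\ell^2+z_\ell^2).$$

Summation gives $\sum_\ell\eta\rho_\ell^2\le8(V_0-\inf\varphi)$, and in particular $\rho_\ell\to0$. Part 1) follows from (C.2) and (C.3).

For part 2), let $u^\star$ minimize $\varphi$ and put $y_\ell:=\|u_\ell-u^\star\|$. For $\eta\le1/L$, the map $u\mapsto u-\eta\nabla\varphi(u)$ contracts by the factor $1-\tau\eta$. Since $g_\ell\le Ly_\ell$, inequalities (C.4) and (C.5) give

$$\begin{aligned}y_{\ell+1}&\le(1-\tau\eta+c\eta^2)y_\ell+c\eta z_\ell,\\ z_{\ell+1}&\le(1-\gamma_0\eta+c\eta^2)z_\ell+c\eta^2y_\ell.\end{aligned}$$

For small $\eta$, the quantity $\Lambda_\ell:=\sqrt\eta\,y_\ell+z_\ell$ therefore satisfies

$$\Lambda_{\ell+1}\le(1-\gamma_0\eta+c\eta^{3/2})\Lambda_\ell\le e^{-\gamma\eta}\Lambda_\ell.\tag{C.6}$$

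For fixed $\omega$, the quantities $\mathcal E$ and $\|u-u^\star\|+z$ are equivalent, uniformly in $f$ and $t$. Together with (C.3), this proves the exponential estimate. Then $\dot\mu=K(t)CNv$ is integrable, so $\mu$ converges. Its limit satisfies $C^\top\mu=-\nabla f(x^\star)$.

### C.3. Proof of Theorem 3, Part 3)

Fix $\omega$, and let $c'$ denote constants that may also depend on $\omega$. The vector field (3) is $c'$-Lipschitz and has norm at most $c'R$. The residual $R$ is also $c'$-Lipschitz. Starting from a common state at time $\ell\eta$, both the exact solution and the Euler polygon thus stay within $c'R_\ell$ of that state for one period.

An Euler step has local error at most $c'\alpha^2R_\ell$ if it contains no switch, and at most $c'\alpha R_\ell$ otherwise. The number of switches per period is fixed. By the discrete Gronwall inequality and (C.2), the error in $(u,\zeta)$ after one period is at most $c'\alpha\rho_\ell$.

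Choose $\alpha$ so that $c'\alpha\le\eta^2$. The iterates then satisfy (C.4) with $c$ increased by one, and we may assume that $\omega_0$ was chosen for this larger constant. The recursions of Section C.2 apply unchanged. The bound $c'R_\ell$ controls the iterates between sampling times. ∎

### C.4. Proof of Theorem 4

If $\gamma^\star>0$, apply Theorem 3 with $L=\max_{\mathcal H}\|H\|$, $\tau=\gamma^\star$, and $\delta=2\gamma^\star$.

For the converse, take a matrix attaining $\gamma^\star$ and delete its tangent–normal block. Call its diagonal blocks $T$ and $E$. The objective $f=\frac12u^\top Tu+\frac12v^\top Ev$ is admissible, and (3) splits into two linear systems.

The transition matrix of the $u$ system has norm $e^{-\lambda_{\min}(T)t}$. By Liouville's formula, the transition matrix of the $(v,p)$ system has determinant $e^{-t\operatorname{tr}E}$ for every gain. Its norm is therefore at least $e^{-t\operatorname{tr}E/(2m)}$. The full transition matrix thus has norm at least $e^{-\gamma^\star t}$ for all $t\ge0$. This excludes every rate above $\gamma^\star$. ∎

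### C.5. Proof of Theorem 5

Let $H:=\nabla^2f(x^\star)$, and let $f_2$ be the second-order Taylor polynomial of $f$ at $x^\star$. Take a smooth compactly supported function $\chi$ equal to one on the unit ball, and set

$$\tilde f:=f_2+\chi\bigl((x-x^\star)/r\bigr)(f-f_2).$$

As $r\downarrow0$, $\nabla^2\tilde f\to H$ uniformly on $\mathbb R^n$. Fix $r$ small enough that $\tilde f$ satisfies the hypotheses of Theorem 3, part 2), for some $L,\delta,\tau$. Use the corresponding schedule. Since $\tilde f=f$ on the ball of radius $r$ around $x^\star$, local exponential stability follows.

For $\tilde f$, estimates (C.3) and (C.6) give

$$\|x(t)-x^\star\|\le c\Lambda_\ell/\sqrt\eta\qquad\text{for all }t\ge\ell\eta.$$

Hence there is $r_1\in(0,r)$, independent of $\omega$, with the following property. A trajectory with $\Lambda_\ell\le r_1\sqrt\eta$ at some sampling time remains thereafter in the ball where $\tilde f=f$, and converges exponentially. It remains to show that trajectories from $\mathcal B$ reach this set.

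An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. There is therefore a time $t_1$ such that all projected gradient trajectories $\bar u$ starting from $\mathcal B$ satisfy $\|\bar u(t)-u^\star\|\le r_1/4$ for $t\ge t_1$. Choose a ball centered at $x^\star$ that contains these trajectories with a positive margin.

While $x$ stays in this ball, (C.1) holds for $f$, with constants that now depend on $f$ and $\mathcal B$, and $\dot u$ is bounded. Thus $\|\dot\zeta\|\le c\|\zeta\|+c\eta$. Feasibility of $x(0)$ gives $\|\zeta(0)\|\le c\eta$. Two applications of Gronwall's inequality yield

$$\|\zeta(t)\|+\|u(t)-\bar u(t)\|\le c\eta$$

up to time $t_1+1$ or the first exit from the ball. For small $\eta$, this bound excludes an exit. At the first sampling time after $t_1$,

$$\Lambda_\ell\le\sqrt\eta\,(r_1/4+c\eta)+c\eta\le r_1\sqrt\eta$$

for all sufficiently small $\eta$, as required. ∎

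## Appendix D. Proofs for Structured Problems

### D.1. Proof of Theorem 6

To prove (11), we may replace $C$ by a full-row-rank matrix with the same row space. Suppose first that every $C_i$ is injective, and let $Z$ be the orthogonal projector onto $\ker C$. A vector $\xi$ supported in one block and satisfying $\xi^\top Z\xi=0$ lies in the row space of $C$, so it is zero. Hence every diagonal block $Z_{ii}$ is positive definite.

On block-diagonal matrices $P\succ0$, define

$$\Xi(P):=\log\det(CPC^\top)+\sum_i\operatorname{tr}(Z_{ii}P_i^{-1}).$$

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $P$. For some $c_0>0$ depending only on $C$, every eigenvalue of $CPC^\top=\sum_iC_iP_iC_i^\top$ is at least $c_0\lambda_-$. By injectivity of the $C_i$, we may also assume that the largest is at least $c_0\lambda_+$. Decreasing $c_0$ so that $Z_{ii}\succeq c_0I$ gives

$$\Xi(P)\ge m\log c_0+\log\frac{\lambda_+}{\lambda_-}+\Bigl(m\log\lambda_-+\frac{c_0}{\lambda_-}\Bigr).$$

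The last term tends to $+\infty$ as $\lambda_-\to0$ and as $\lambda_-\to\infty$. The sublevel sets of $\Xi$ are therefore compact, and a minimizer exists. At that minimizer,

$$C_i^\top(CPC^\top)^{-1}C_i=P_i^{-1}Z_{ii}P_i^{-1}\qquad\text{for every }i.$$

Multiplying on both sides by $P_i$ gives $(W_P)_{ii}=Z_{ii}$, which proves (11).

In general, apply this construction on the subspace $\prod_i(\ker C_i)^\perp$, which contains the row space of $C$. On its orthogonal complement, extend $P$ by the identity and $Z$ by zero. Then $W_P$ is also extended by zero, so (11) still holds.

At any point where $U^\top\nabla^2f\,U\succeq\tau I$ with $\tau>0$, equations (6) and (11) show that the transformed normal Laplacian is at least $\tau\operatorname{rank}Z>0$. Appending a redundant constraint does not change $W_P$. Parts 1) and 2) now follow from Theorems 5 and 3, applied after the substitution $x=P^{1/2}\tilde x$.

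Conversely, let $a$ be a private constraint, and take

$$f(x)=\tfrac12\|x\|^2-\tfrac\lambda2(a^\top x)^2.$$

This function is separable, and its Hessian is the identity on $\ker C$. Under (5), the linear error system in $(x,C^\top\mu)$ has trace $\lambda a^\top Pa-\operatorname{tr}P$ for every gain. For large $\lambda$, this trace is positive. By Liouville's formula, the transition matrix does not tend to zero. ∎

### D.2. Proof of Corollary 7

For part 1), the objective (4) has a bounded Hessian and agrees with $f$ on the feasible set. Its normal Laplacian is at least $\operatorname{tr}(C^\top K_pC)-mL$. Theorem 3 gives sufficiency.

If $\operatorname{tr}(C^\top K_pC)\le mL$, take $f=-\frac L2\|v\|^2$. The $(v,p)$ system for (4) is then linear with nonnegative trace, whatever the integral gain. Some solution does not tend to zero, and neither does its residual.

For part 2), let $e'$ be a unit vector in the row space of $C$, and put $\Gamma:=I+s\,e\,e'^\top$ and $P:=\Gamma\Gamma^\top$. The matrix $\Gamma$ is invertible and $C\Gamma=C$. With $H=\nabla^2f(\Gamma\tilde x)$,

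$$\Delta_N(f\circ\Gamma)(\tilde x)=\operatorname{tr}(N^\top HN)+2s\,e^\top He'+s^2e^\top He\ \ge\ -mL-2sL+s^2\tau$$

for $s>0$. The right side is positive for large $s$. Theorem 3 therefore applies to $f\circ\Gamma$, with constants that do not depend on $f$. ∎
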